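# Nonconvex multiplier rules with a sharp bound on the number of subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems on a Banach space with finitely many equality and inequality constraints and a convex set constraint. The objective and the binding constraints are sums of a function that is Lipschitz near the solution and a function that is Hadamard differentiable there. The equality constraints are continuous near the solution, and the nonbinding constraints are upper semicontinuous at it. We prove a multiplier rule in which the Michel–Penot subdifferential is replaced by a nonconvex subset, the approximate subdifferential of the upper Dini derivative. If $m$ equality constraints are not Gâteaux differentiable at the solution, each term of the rule is a convex combination of at most $\max\{m,1\}$ subgradients, whatever the dimension of the space. For every $m\ge2$ the rule is false with $m-1$ subgradients, even for Lipschitz data in $R^{2m+1}$. KKT conditions follow under a constraint qualification that admits nonsmooth equality constraints.

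**Key words.** necessary optimality conditions, constraint qualifications, nonsmooth equality constraints, Michel–Penot subdifferentials, Dini derivatives

**AMS subject classifications.** 49J52, 49K27, 90C30, 90C46

## 1. Introduction

We consider the problem

$$
\text{(P)}\qquad
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le 0,\quad i=1,\dots,I,\\
& h_j(x)=0,\quad j=1,\dots,J,\\
& x\in Q,
\end{array}
$$

where the functions are real-valued on a Banach space $X$ and $Q\subseteq X$ is convex. We write $h=(h_1,\dots,h_J)$, $\Omega$ for the feasible set, and $I(\bar x)=\{i:g_i(\bar x)=0\}$.

Halkin [5] showed that the Lagrange multiplier rule needs differentiability only at the solution, provided that the equality constraints are continuous nearby; see also Blot [2] and Yilmaz [20]. For Lipschitz data, Ioffe [8] proved a rule in terms of the Michel–Penot (M-P) subdifferential $\partial^\diamond$ [11], which reduces to the derivative at points of Gâteaux differentiability. Ye [18, 19] combined the two kinds of data. Her main result [19, Theorem 1.1] concerns the case $Q=X$ and nondifferentiable versions of nine constraint qualifications (CQs):

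(1) weak reverse convex, (2) weak Slater, (3) Arrow–Hurwicz–Uzawa, (4) Zangwill, (5) linear independence, (6) Slater, (7) Mangasarian–Fromovitz, (8) Kuhn–Tucker, (9) Abadie.

Under any of them, if $f$ is Lipschitz near a local solution $\bar x$ or Fréchet differentiable at $\bar x$, there are $\alpha_i,\beta_j,\gamma_j\ge0$ with

$$
0\in\partial^\diamond f(\bar x)+\sum_{i\in I(\bar x)}\alpha_i\partial^\diamond g_i(\bar x)+\sum_{j=1}^J\beta_j\partial^\diamond h_j(\bar x)-\sum_{j=1}^J\gamma_j\partial^\diamond h_j(\bar x).\tag{1.1}
$$

Under (1)–(4), Gâteaux differentiability of $f$ is enough. The CQs (5)–(7) require differentiable equality constraints.

Later work has sharpened the first-order approximations. Bachir and Lyu [1] use a sublinear modification of the Dini derivative, with smooth equality constraints. Dolgopolik [3] admits nonsmooth equality constraints when the data are quasidifferentiable. Luo [9] treats tangentially convex inequality systems. Like the method of Pshenichnyi [14], these results rest on convex approximations. The nonconvex rules of Mordukhovich [12] and Treiman [17] are of a different kind, since the subdifferentials they use need not lie in $\partial^\diamond$.

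We ask how much convexification is needed in a rule that stays inside the M-P subdifferential. Let $\partial_D\varphi(\bar x)$ be the approximate subdifferential at the origin of the upper Dini derivative of $\varphi$ at $\bar x$. Let $\partial_Dh(\bar x)(\beta)$ be the corresponding set for $\langle\beta,h\rangle$, closed with respect to $\beta$ (Definition 2.3). These sets are nonconvex in general. They reduce to derivatives for Gâteaux differentiable functions, and

$$
\partial_D\varphi(\bar x)\subseteq\partial^\diamond\varphi(\bar x),\qquad
\partial_Dh(\bar x)(\beta)\subseteq\partial^\diamond\langle\beta,h\rangle(\bar x)\subseteq\sum_j\beta_j\partial^\diamond h_j(\bar x).
$$

For a set $S$, let $\operatorname{co}_kS$ be the set of convex combinations of at most $k$ elements of $S$.

We say that a function is *of mixed type* at $\bar x$ if it is the sum of a function Lipschitz near $\bar x$ and a function Hadamard differentiable at $\bar x$. Our basic assumption is the following.

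**(H)** The functions $f$, $g_i$ $(i\in I(\bar x))$ and $h_j$ are of mixed type at $\bar x$, the map $h$ is continuous near $\bar x$, and the $g_i$ $(i\notin I(\bar x))$ are upper semicontinuous at $\bar x$.

**Theorem 1.1** (nonconvex Fritz John and KKT conditions). *Let $\bar x$ be a local optimal solution of* (P). *Let $m$ be the number of $h_j$ that are not Gâteaux differentiable at $\bar x$, and let $k=\max\{m,1\}$.*

(a) *Under* (H), *there are $\alpha_0\ge0$, $\alpha_i\ge0$ $(i\in I(\bar x))$ and $\beta\in R^J$, not all zero, such that*

$$
0\in\alpha_0\operatorname{co}_k\partial_Df(\bar x)+\sum_{i\in I(\bar x)}\alpha_i\operatorname{co}_k\partial_Dg_i(\bar x)+\operatorname{co}_k\partial_Dh(\bar x)(\beta)+N_Q(\bar x).\tag{1.2}
$$

(b) *Under* (H), *one can take $\alpha_0=1$ if the following CQ holds:*

(10) *inclusion* (1.2) *has no nonzero solution $(\alpha,\beta)$ with $\alpha\ge0$ and $\alpha_0=0$.*

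*If $Q=X$ and $f$ is of mixed type at $\bar x$, each of the CQs* (5)–(7) *implies* (H), (10) *and $m=0$, so that no convex combinations occur in* (1.2).

(c) *Let $Q=X$. Suppose that $f$ is of mixed type at $\bar x$ and one of* (1)–(9) *holds, or that $f$ is Gâteaux differentiable at $\bar x$ and one of* (1)–(4) *holds. Then* (1.1) *holds with $\partial_Df(\bar x)$ in place of $\partial^\diamond f(\bar x)$.*

The number $k$ does not depend on the dimension of $X$, on $Q$, on the number of inequality constraints, or on the number of differentiable equality constraints. Our second result shows that it is the least possible.

**Theorem 1.2** (sharpness). *For every $m\ge2$ there are Lipschitz maps $f:R^{2m+1}\to R$ and $h:R^{2m+1}\to R^m$ with the following properties. The origin minimizes $f$ subject to $h=0$, the CQ* (10) *holds there, and every set $\partial_Dh(0)(\beta)$ is convex. However,*

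$$
0\notin\alpha_0\operatorname{co}_{m-1}\partial_Df(0)+\partial_Dh(0)(\beta)\qquad\text{whenever }\alpha_0\ge0,\ (\alpha_0,\beta)\ne0 .
$$

Part (c) of Theorem 1.1 contains [19, Theorem 1.1]. Parts (a) and (b) are the main new statements. They allow any finite number of equality constraints that are neither Lipschitz nor directionally differentiable, with one multiplier for each. A Lagrangian form of (a), Corollary 3.1, sharpens Ioffe's rule. Example 3.1 gives problems in which the M-P conditions hold for every linear objective, while (1.2) fails for almost every one. To our knowledge, no earlier multiplier rule bounds the amount of convexification by the number of nonsmooth equations.

Section 2 introduces the subdifferentials and proves the descent lemma behind the bound. Section 3 contains the proof of Theorem 1.1, and section 4 that of Theorem 1.2. Throughout, $|\cdot|$ is a Euclidean norm, $B^m$ and $S^{m-1}$ are the closed unit ball and unit sphere of $R^m$, and $a_+=\max\{a,0\}$. The polar of a cone $K$ is $K^\circ$, and $N_Q(\bar x)$ is the normal cone of convex analysis.

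## 2. Preliminaries and a descent lemma

The upper Dini derivative and the M-P derivative of $\varphi$ at $\bar x$ are

$$
\varphi^+(\bar x;v)=\limsup_{t\downarrow0}\frac{\varphi(\bar x+tv)-\varphi(\bar x)}t,\qquad
\varphi^\diamond(\bar x;v)=\sup_{w\in X}\limsup_{t\downarrow0}\frac{\varphi(\bar x+tw+tv)-\varphi(\bar x+tw)}t .
$$

The set $\partial^\diamond\varphi(\bar x)$ consists of the $x^*\in X^*$ with $x^*\le\varphi^\diamond(\bar x;\cdot)$.

In finite dimensions we use Fréchet and limiting subgradients and two standard facts about Lipschitz functions [16, Chapters 8 and 10]. First, a limiting subgradient of a finite maximum is a convex combination of limiting subgradients of the active functions, one for each function. Second, if $z$ minimizes $\varphi$ on a closed convex set, then the negative of some limiting subgradient at $z$ is normal to that set at $z$.

**Definition 2.1** (upper approximations). *A positively homogeneous Lipschitz function $p:X\to R$ is an upper approximation of $\varphi$ at $\bar x$ if*

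$$
\limsup_{t\downarrow0,\ v'\to v}\frac{\varphi(\bar x+tv')-\varphi(\bar x)}t\le p(v)\qquad\forall v\in X.
$$

*A function $q:R^m\times X\to R$ is a homogeneous family if it is positively homogeneous in each variable and, for some $L$,*

$$
|q(\beta,v)-q(\beta,v')|\le L|\beta|\,\|v-v'\|,\qquad |q(\beta,v)-q(\beta',v)|\le L|\beta-\beta'|\,\|v\| .
$$

For a finite-dimensional subspace $E\subseteq X$ and $z\in X$, let $\hat\partial_Ep(z)\subseteq E^*$ be the Fréchet subdifferential at $0$ of the function $u\mapsto p(z+u)$ on $E$.

**Definition 2.2** (subdifferentials of homogeneous functions). *Let $p$ be positively homogeneous and Lipschitz. We write $x^*\in\partial p$ if, for every finite-dimensional $E$ and every $\varepsilon>0$, there are $z\in X$ and $\zeta\in\hat\partial_Ep(z)$ with $\|\zeta-x^*|_E\|<\varepsilon$.*

*For a homogeneous family $q$, we define $\partial q[\beta]$ in the same way, with $\zeta\in\hat\partial_Eq(\beta',\cdot)(z)$ for some $\beta'$ satisfying $|\beta'-\beta|<\varepsilon$.*

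By homogeneity, $z$ may be taken arbitrarily close to $0$. Thus $\partial p$ is Ioffe's approximate subdifferential [6, 7] of $p$ at $0$. It is nonempty, and in finite dimensions it is the limiting subdifferential at $0$. Note that $\partial q[s\beta]=s\,\partial q[\beta]$ for $s\ge0$.

**Definition 2.3** (Dini subdifferentials). *If $\varphi^+(\bar x;\cdot)$ is finite and Lipschitz, put $\partial_D\varphi(\bar x)=\partial(\varphi^+(\bar x;\cdot))$. If the components of $h$ are of mixed type at $\bar x$, put*

$$
\partial_Dh(\bar x)(\beta)=\partial q[\beta],\qquad\text{where } q(\beta,v)=\langle\beta,h\rangle^+(\bar x;v).
$$

The next proposition justifies this definition.

**Proposition 2.1.** *Let $\varphi$ and the components of $h$ be of mixed type at $\bar x$.*

(i) *The function $\varphi^+(\bar x;\cdot)$ is an upper approximation of $\varphi$, and the function $q$ of Definition 2.3 is a homogeneous family.*

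(ii) *One has $\partial_D\varphi(\bar x)\subseteq\partial^\diamond\varphi(\bar x)$ and $\partial_Dh(\bar x)(\beta)\subseteq\partial^\diamond\langle\beta,h\rangle(\bar x)\subseteq\sum_j\beta_j\partial^\diamond h_j(\bar x)$.*

(iii) *If $\varphi$ is Gâteaux differentiable at $\bar x$, then it is Hadamard differentiable there and $\partial_D\varphi(\bar x)=\{D\varphi(\bar x)\}$.*

*Proof.* The difference quotients of the Lipschitz summand are Lipschitz in $v$, locally and uniformly for small $t$. The Hadamard differentiable summand adds a continuous linear functional to each of the derivatives above. This gives (iii) and the first part of (i). It also shows that $q(\beta,\cdot)$ has Lipschitz constant at most $L|\beta|$. Since $q$ is sublinear in $\beta$, the remaining inequality in Definition 2.1 follows.

For (ii), subadditivity of the upper limit gives

$$
\varphi^+(\bar x;z+v)-\varphi^+(\bar x;z)\le\varphi^\diamond(\bar x;v).
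$$

Hence, for $E=Rv$, every Fréchet subgradient $\zeta$ in Definition 2.2 satisfies $\langle\zeta,v\rangle\le\varphi^\diamond(\bar x;v)$. This proves the first inclusion. The second follows in the same way, because

$$
\langle\beta',h\rangle^\diamond(\bar x;v)\le\langle\beta,h\rangle^\diamond(\bar x;v)+L|\beta-\beta'|\,\|v\|.
$$

The last inclusion is the M-P sum rule [11], applied to the Lipschitz summands. □

We now show that a family of functions can be decreased continuously in its parameter when no $m$ subgradients cancel. The proof runs the proximal point method [13, 15] for all parameters at once. The steps are glued by a partition of unity of order $m$, a device familiar from Michael's finite-dimensional selection theorem [10]. The statement is suggested by Morse theory for min-type functions [4], where a critical point that needs many gradients has high index.

**Lemma 2.1** (continuous descent). *Let $E$ be a Euclidean space, $C\subseteq E$ a closed convex cone, and $m\ge1$. Let $F:S^{m-1}\times E\to R$ be continuous and $L$-Lipschitz in its second variable. Let $\Gamma:S^{m-1}\rightrightarrows E$ have compact graph, and suppose that $\Gamma(b)$ contains the limiting subgradients of $F(b,\cdot)$ at all points. Assume that*

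$$
0\notin\operatorname{co}_m\Gamma(b)+C^\circ\qquad\forall b\in S^{m-1}.
$$

*Then for all $w\in C$ and $M>0$ there is a continuous map $x:S^{m-1}\times[0,1]\to C$ such that, for all $b$ and $s$,*

$$
x(b,0)=w,\qquad F(b,x(b,s))\le F(b,w)+1,\qquad F(b,x(b,1))\le F(b,w)-M .
$$

*Proof.* By compactness there are $c,\delta>0$ with the following property. If $b_1,\dots,b_m$ lie within distance $\delta$ of a common point of $S^{m-1}$, and $\zeta_l\in\Gamma(b_l)+C^\circ$, then every convex combination of $\zeta_1,\dots,\zeta_m$ has norm at least $c$.

Choose $\mu>0$ so small that $\theta:=\mu c^2/16$ satisfies $\theta+\mu L^2/2\le1$. For $x\in C$ put

$$
e(b,x)=\min_{z\in C}\Big\{F(b,z)+\frac{|x-z|^2}{2\mu}\Big\}.
$$

The minimizers lie within $2\mu L$ of $x$, so $e$ is continuous. Moreover,

$$
F(b,x)-\mu L^2/2\le e(b,x)\le F(b,x).\tag{2.1}
$$

We describe one step, starting from a continuous map $x:S^{m-1}\to C$. For each $b$ choose a minimizer $z_b$ in the definition of $e(b,x(b))$. Normals to $C$ belong to $C^\circ$, so

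$$
(x(b)-z_b)/\mu\in\Gamma(b)+C^\circ .
$$

Choose an open neighborhood $O_b$ of $b$ such that every $b'\in O_b$ satisfies $|b'-b|<\delta$ and

$$
|x(b')-x(b)|\le\frac{\mu c}2,\qquad
F(b',z_b)+\frac{|x(b')-z_b|^2}{2\mu}\le e(b',x(b'))+\theta .\tag{2.2}
$$

The barycentric coordinates of a sufficiently fine triangulation of $S^{m-1}$ form a finite partition of unity $\{\omega_l\}$. Each $\omega_l$ is supported in some $O_{b_l}$, and at most $m$ of them are nonzero at any point. Define the continuous map

$$
x'(b)=\sum_l\omega_l(b)z_{b_l}\in C.
$$

Since

$$
x(b)-x'(b)=\sum_l\omega_l(b)\big(x(b_l)-z_{b_l}\big)+\sum_l\omega_l(b)\big(x(b)-x(b_l)\big),
$$

the choice of $c$ and (2.2) give $|x(b)-x'(b)|\ge\mu c/2$.

Put $x_s=(1-s)x+sx'$ for $s\in[0,1]$. At each $b$ we have the identity

$$
\sum_l\omega_l|x_s-z_{b_l}|^2=\sum_l\omega_l|x-z_{b_l}|^2-(2s-s^2)|x-x'|^2 .
$$

Use each $z_{b_l}$ as a competitor in the definition of $e(b,x_s(b))$ and average with the weights $\omega_l(b)$. By (2.2),

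$$
e(b,x_s(b))\le e(b,x(b))+\theta-2\theta(2s-s^2).
$$

Thus $e$ increases by at most $\theta$ during the step and has decreased by at least $\theta$ at its end.

Start from the constant map $w$ and concatenate $n$ steps, where $n\theta\ge M+1$. The conclusion follows from (2.1). □

## 3. Nonconvex multiplier rules and constraint qualifications

We prove the rule for arbitrary upper approximations. Put $g_0=f$ and $I_0=\{0\}\cup I(\bar x)$.

**Theorem 3.1** (Fritz John condition). *Let $\bar x$ be a local optimal solution of* (P). *Suppose that $h$ is continuous near $\bar x$ and that the $g_i$ $(i\notin I_0)$ are upper semicontinuous at $\bar x$. Let $h=(h^1,h^2)$, where $h^1$ has $m$ components and $h^2$ is Hadamard differentiable at $\bar x$ with derivative $A$.*

*Let $p_i$ be an upper approximation of $g_i$ at $\bar x$ for $i\in I_0$. Let $q$ be a homogeneous family such that each $q(\beta,\cdot)$ is an upper approximation of $\langle\beta,h^1\rangle$ at $\bar x$. Put $k=\max\{m,1\}$. Then there are $\alpha_i\ge0$ $(i\in I_0)$, $\beta\in R^m$ and $\gamma\in R^{J-m}$, not all zero, such that*

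$$
0\in\sum_{i\in I_0}\alpha_i\operatorname{co}_k\partial p_i+\operatorname{co}_k\partial q[\beta]+A^*\gamma+N_Q(\bar x).\tag{3.1}
$$

*Proof.* When $m=0$, the objects involving $q$ and $S^{m-1}$ are to be omitted below, and $B^0$ is a point.

*Step 1: reduction to finite dimensions.* Let $K_Q=R_+(Q-\bar x)$. If $AK_Q\ne R^{J-m}$, there is $\gamma\ne0$ with $\langle\gamma,Av\rangle\ge0$ on $K_Q$. Then (3.1) holds with $\alpha=0$ and $\beta=0$.

So assume that $AK_Q=R^{J-m}$. Choose $a_j^\pm\in K_Q$ such that $Aa_j^\pm$ is $\pm$ the $j$th coordinate vector, and put

$$
U(y)=\sum_j\big((y_j)_+a_j^++(-y_j)_+a_j^-\big).
$$

Then $U$ is continuous and positively homogeneous, and $AU(y)=y$.

Fix a finitely generated convex cone $K\subseteq K_Q$ containing all $a_j^\pm$, and a finite-dimensional subspace $E\supseteq K$. Give $E$ an inner product and put $C=K\cap\ker A$. Since $K$ is finitely generated and $Q$ is convex, $\bar x+v\in Q$ for all sufficiently small $v\in K$.

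Let $P_i\subseteq E^*$ be the closure of $\bigcup_{z\in E}\hat\partial_Ep_i(z)$. For $b\in S^{m-1}$, let $P(b)$ be the set of limits of sequences $\zeta_n\in\hat\partial_Eq(b_n,\cdot)(z_n)$ with $z_n\in E$, $b_n\in S^{m-1}$ and $b_n\to b$. These sets are nonempty and compact, and $P(\cdot)$ has compact graph.

*Step 2: the rule on $E$.* We claim that there are $b\in S^{m-1}$ and $\alpha_i,\sigma\ge0$ with $\sum_i\alpha_i+\sigma=1$ such that

$$
0\in\sum_{i\in I_0}\alpha_i\operatorname{co}_kP_i+\sigma\operatorname{co}_kP(b)+C^\circ ,\tag{3.2}
$$

where the polar is taken in $E^*$. Suppose that the claim is false, and put $G=\max_{i\in I_0}p_i$.

If $G\ge0$ on $C$, then $0$ minimizes $G$ on $C$, which gives (3.2) with $\sigma=0$. Hence there is $w\in C$ with $G(w)=-2$. We construct a continuous map $v:B^m\to C$ such that

$$
G(v(a))\le-1\quad(a\in B^m),\qquad q(a,v(a))\le-1\quad(|a|=1).\tag{3.3}
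$$

For $m=0$ take $v=w$. For $m\ge1$, let $L$ be the constant of $q$ and put

$$
F(b,z)=\max\{G(z),\ q(b,z)-L\|w\|-2\}.
$$

Then $F(b,w)=-2$. Let $\Gamma(b)$ consist of all convex combinations $\sum_i\alpha_i\zeta_i+\sigma\zeta$ with $\zeta_i\in P_i$ and $\zeta\in P(b)$. This set contains the limiting subgradients of $F(b,\cdot)$ on $E$.

Regrouping a convex combination of $m$ elements of $\Gamma(b)$ gives an element of $\sum_i\alpha_i\operatorname{co}_mP_i+\sigma\operatorname{co}_mP(b)$ for suitable weights. Since (3.2) fails, Lemma 2.1 applies. Take $M=L\|w\|+1$ and set $v(sb)=x(b,s)$. This map is well defined and continuous because $x(b,0)=w$, and it satisfies (3.3).

For $(a,y)\in B^m\times B^{J-m}$ put

$$
Y(a,y)=v(a)+\rho U(-y)\in K.
$$

Fix $\rho>0$ so small that both inequalities in (3.3) hold for $Y(a,y)$ with $-1/2$ in place of $-1$. Note that $AY(a,y)=-\rho y$. For all small $t>0$ and all $(a,y)$, the point $x_t=\bar x+tY(a,y)$ belongs to $Q$ and satisfies

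$$
\begin{gathered}
g_i(x_t)<g_i(\bar x)\quad(i\in I_0),\qquad g_i(x_t)<0\quad(i\notin I_0),\\
\langle a,h^1(x_t)\rangle<0\ \text{ if }|a|=1,\qquad \langle y,h^2(x_t)\rangle<0\ \text{ if }|y|=1 .
\end{gathered}\tag{3.4}
$$

Indeed, otherwise one of these inequalities would fail along a sequence $t_n\downarrow0$, $(a_n,y_n)\to(a,y)$. This would contradict Definition 2.1, upper semicontinuity, or the differentiability of $h^2$. In the third inequality we may replace $a_n$ by $a$ in the inner product, because the difference quotients of $h^1$ are bounded along the sequence: each component and its negative have upper approximations.

Let $\Pi$ denote projection onto the relevant unit ball. By Brouwer's theorem, the map

$$
(a,y)\mapsto\big(\Pi(a+h^1(x_t)),\ \Pi(y+h^2(x_t))\big)
$$

has a fixed point. At this point $h^1(x_t)$ is normal to $B^m$ at $a$. In particular $\langle a,h^1(x_t)\rangle\ge0$, so $|a|=1$ is excluded by (3.4). Hence $h^1(x_t)=0$, and likewise $h^2(x_t)=0$. Thus $x_t$ is feasible and $f(x_t)<f(\bar x)$. Since $t$ is arbitrarily small, this is a contradiction, and the claim is proved.

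*Step 3: passage to the limit.* Since $K$ is polyhedral, $C^\circ=K^\circ+A^*R^{J-m}$ in $E^*$. Thus (3.2) provides

$$
\bar\zeta\in\sum_i\alpha_i\operatorname{co}_kP_i+\sigma\operatorname{co}_kP(b)\quad\text{and}\quad\gamma\in R^{J-m}
$$

such that

$$
\langle\bar\zeta,v\rangle+\langle\gamma,Av\rangle\ge0\qquad\forall v\in K.\tag{3.5}
$$

In the norm dual to that of $X$, the subgradients composing $\bar\zeta$ are bounded by a constant $L'$ independent of $(E,K)$. Taking $v=U(-\gamma)$ gives $|\gamma|^2\le L'\|U(-\gamma)\|$. Hence $\gamma$ is also bounded independently of $(E,K)$.

Extend these subgradients to $X$ without increasing their norms. The pairs $(E,K)$ are directed by inclusion. Pass to a subnet along which $\alpha,\sigma,b,\gamma$ and the weights of the convex combinations converge, and the extended subgradients converge weak\*. This is possible because there are $k$ subgradients for each function.

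Every finite-dimensional subspace $E_0$ is eventually contained in $E$, and restriction to $E_0$ maps $\hat\partial_Ep(z)$ into $\hat\partial_{E_0}p(z)$. Hence the limits of the subgradients belong to $\partial p_i$ and $\partial q[b]$, respectively. In the limit, (3.5) holds for every $v\in K_Q$. This is (3.1) with $\beta=\sigma b$, and $\sum_i\alpha_i+|\beta|=1$. □

*Proof of Theorem 1.1(a) and (b).* Let $h^2$ consist of the Gâteaux differentiable components of $h$. By Proposition 2.1, Theorem 3.1 applies with

$$
p_i=g_i^+(\bar x;\cdot),\qquad q(\beta,\cdot)=\langle\beta,h^1\rangle^+(\bar x;\cdot).
$$

Since $\partial_Dh(\bar x)(\beta,\gamma)=\partial q[\beta]+A^*\gamma$, we obtain (a). Under (10) we have $\alpha_0>0$, and we divide by $\alpha_0$.

Each of (5) and (6) implies (7) by [19, Propositions 3.2 and 3.3]. The CQ (7) requires the following:

- The binding $g_i$ are Hadamard differentiable at $\bar x$ or Lipschitz near $\bar x$, and the other $g_i$ are continuous at $\bar x$.
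- The $h_j$ are continuous near $\bar x$ and have linearly independent Fréchet derivatives at $\bar x$.
- Some $v$ satisfies $Dh(\bar x)v=0$ and $g_i^\diamond(\bar x;v)<0$ for all $i\in I(\bar x)$.

So (H) holds and $m=0$. Suppose that (1.2) holds with $\alpha_0=0$. Evaluating at $v$ and using Proposition 2.1(ii) gives $\alpha=0$. Linear independence then gives $\beta=0$. □

For part (c) we recall what is needed from [19, section 3]. Let $T_\Omega(\bar x)$ be the contingent cone. Let $D_\Omega(\bar x)$ be the set of $v$ such that $\bar x+tv\in\Omega$ for all small $t>0$. Let $\mathcal C$ be the convex cone generated by the sets $\partial^\diamond g_i(\bar x)$ $(i\in I(\bar x))$ and $\pm\partial^\diamond h_j(\bar x)$.

The CQs (1)–(4), (8) and (9) require that the binding constraints be Gâteaux differentiable at $\bar x$ or Lipschitz near $\bar x$, and that $\mathcal C$ be weak\* closed. The set

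$$
\{v:\ g_i^\diamond(\bar x;v)\le0\ (i\in I(\bar x)),\ \ h_j^\diamond(\bar x;v)=0\ (j=1,\dots,J)\}\tag{3.6}
$$

lies in $\operatorname{cl}D_\Omega(\bar x)$ under (4), and in $T_\Omega(\bar x)$ under (8) or (9).

Each of (1) and (2) implies (3) by [19, Propositions 3.6 and 3.7]. Under (3), the nonbinding $g_i$ are continuous at $\bar x$, and $h_j^\diamond(\bar x;v)=0$ implies $h_j(\bar x+v)=0$. Moreover, there is $v_0$ in (3.6) such that, for each $i\in I(\bar x)$, one of the following holds:

- $g_i^\diamond(\bar x;v_0)<0$;
- for every $v$, $g_i^\diamond(\bar x;v)\le0$ implies $g_i(\bar x+v)\le0$.

*Proof of Theorem 1.1(c).* The cases (5)–(7) follow from (b) and Proposition 2.1(ii). In the other cases put

$$
K=\{v:\ g_i^\diamond(\bar x;v)\le0\ (i\in I(\bar x)),\ \ h_j^\diamond(\bar x;\pm v)\le0\ (j=1,\dots,J)\}.
$$

By the bipolar theorem, $K^\circ=\mathcal C$. By sublinearity, $K$ is contained in (3.6).

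Under (3), let $v\in K$ and $s>0$. Sublinearity gives

$$
h_j^\diamond(\bar x;v+sv_0)=0,\qquad g_i^\diamond(\bar x;v+sv_0)\le s\,g_i^\diamond(\bar x;v_0).
$$

Hence $v+sv_0\in D_\Omega(\bar x)$. Therefore $K\subseteq\operatorname{cl}D_\Omega(\bar x)$ under (1)–(4), and $K\subseteq T_\Omega(\bar x)$ in all the cases under consideration.

Local optimality gives $f^+(\bar x;\cdot)\ge0$ on $T_\Omega(\bar x)$ if $f$ is of mixed type, and on $\operatorname{cl}D_\Omega(\bar x)$ if $f$ is Gâteaux differentiable. Thus $0$ minimizes $f^+(\bar x;\cdot)$ on $K$. This function is its own upper approximation at $0$. Theorem 3.1, with $Q=K$ and no other constraints, yields $0\in\partial_Df(\bar x)+\mathcal C$, which is the assertion. □

The rule can also be stated for the Lagrangian. For Lipschitz data, the following corollary and Proposition 2.1(ii) give Ioffe's M-P rule [8].

**Corollary 3.1** (Lagrangian form). *Let $\bar x$ be a local optimal solution of* (P), *and assume* (H). *Suppose that $\Phi=((g_i)_{i\in I_0},h)$ is continuous near $\bar x$, and let $n$ be the number of its components that are not Gâteaux differentiable at $\bar x$. Then there is $\lambda=(\alpha,\beta)\ne0$ with $\alpha\ge0$ such that*

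$$
0\in\operatorname{co}_{\max\{n,1\}}\partial_D\Phi(\bar x)(\lambda)+N_Q(\bar x).
$$

*Proof.* The point $(\bar x,0)$ locally minimizes $-s_0$ over $(x,s)\in Q\times R_+^{I_0}$, subject to the nonbinding constraints and

$$
g_i(x)-g_i(\bar x)+s_i=0\quad(i\in I_0),\qquad h(x)=0.
$$

Apply Theorem 1.1(a). Let $\kappa\ge0$ be the multiplier of the objective and $\lambda=(\alpha,\beta)$ that of the equations. The $s$-components of (1.2) give $\alpha\ge0$ and $\alpha_0\ge\kappa$, so $\lambda\ne0$. The $x$-component is the asserted inclusion. □

*Remark 3.1.* The equality constraints may also be treated one at a time. In Theorem 3.1 take $q(\beta,v)=\sum_j(\beta_jh_j)^+(\bar x;v)$, summed over the components of $h^1$. The difference $q(\beta',\cdot)-q(\beta,\cdot)$ has Lipschitz constant $O(|\beta'-\beta|)$. The sum rule for approximate subdifferentials of Lipschitz functions [6, 7] then shows that (1.2) holds with $\sum_j\partial_D(\beta_jh_j)(\bar x)$ in place of $\partial_Dh(\bar x)(\beta)$. Theorem 1.2 concerns (1.2) itself; we do not know whether $k$ is optimal for this variant.

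*Example 3.1.* Let $n>m\ge1$, and let $\ell_0,\dots,\ell_n$ be the vertices of a simplex $\Delta\subset R^n$ with barycenter $0$. Put $\psi=\max_i\langle\ell_i,\cdot\rangle$. On $X=Q=(R^n\times R^n)^m$, with variables $z=(x_j,y_j)_{j=1}^m$, minimize a linear function $f$ subject to

$$
h_j(z)=\psi(x_j)-\psi(y_j)+r_j(z)=0,\qquad j=1,\dots,m.
$$

Here the $r_j$ are arbitrary continuous functions with $r_j(z)=o(|z|)$ at the origin.

The set $\partial^\diamond h_j(0)$ is $\Delta\times(-\Delta)$ in the $j$th block, which is a neighborhood of $0$ in that block. So (1.1) holds at $0$ for every $f$, even with all $\gamma_j=0$.

In contrast, consider the $j$th block of an element of $\partial_Dh(0)(\beta)$. One of its two components equals $-|\beta_j|\ell_i$ for some $i$, and the sign of $\beta_j$ determines which component it is. Any $m$ of the $\ell_i$ are linearly independent, so (10) holds. If $0$ is a local solution, Theorem 1.1 therefore forces one component of each block of $Df$ into the span of $m$ of the $\ell_i$. Since $m<n$, this excludes almost every $f$.

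## 4. Sharpness of the bound

Fix $m\ge2$, and write $z=(x,y,u)\in R^m\times R^m\times R$. Let $\Pi$ be the projection onto $B^m$. We first construct an objective that is nonnegative near the surface $y/u=\Pi(x/u)$. We then construct constraints whose zeros stay where the objective is nonnegative, but whose upper Dini derivatives are sublinear. We begin with a general position argument.

**Lemma 4.1.** *There are disjoint finite sets $V_1,\dots,V_{m^2}\subset S^{m-1}$, each containing $0$ in the interior of its convex hull, whose union $V$ has the following properties.*

(i) *Any $m$ distinct elements of $V$ are linearly independent.*

(ii) *For every $e\ne0$ there is $r$ such that no element of $V_r$ occurs with a nonzero coefficient in a representation of $e$ as a linear combination of at most $m-1$ distinct elements of $V$.*

*Proof.* Consider tuples of $N=m^2(m+1)$ vectors $v_i\in R^m$, divided into $m^2$ blocks of $m+1$ vectors. The tuples for which every block contains $0$ in the interior of its convex hull form a nonempty open subset of $R^{mN}$. Property (i) fails only on a null set.

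Suppose that (ii) fails for some $e$. Then the supports of the representations in (ii) cover at least $m^2$ indices, whereas any $m$ of these supports cover at most $m(m-1)$. So we can choose supports $S_1,\dots,S_{m+1}$ such that each $S_j$ contains an index $i_j$ outside the preceding ones.

Solve the $j$th representation for $v_{i_j}$, successively for $j=1,\dots,m+1$. This expresses the tuple as a polynomial function of $e$, the other $N-m-1$ vectors, and at most $(m+1)(m-1)$ coefficients. The number of real parameters is at most

$$
m+m(N-m-1)+m^2-1=mN-1 .
$$

There are finitely many choices of supports and indices, so (ii) also fails only on a null set. Choose a tuple outside both null sets and normalize its vectors. □

Choose $c,c_1\in(0,1]$ such that

$$
|\xi|\ge c\quad(\xi\in\operatorname{co}_{m-1}V),\qquad \max_{v\in V_r}\langle v,d\rangle\ge c_1|d|\quad(d\in R^m,\ r=1,\dots,m^2).
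$$

Put $c_2=c_1/m^2$ and $\kappa=cc_2/(2m)$.

Let $O_r$ be the set of $e\in S^{m-1}$ with the following property: whenever a convex combination $\sum_{l=1}^{m-1}\omega_lv_l$ of elements of $V$ is a positive multiple of $-e$, the total weight of the $v_l\in V_r$ is less than $\kappa$. The complement of $O_r$ is closed, because these combinations have norm at least $c$. By Lemma 4.1(ii), the sets $O_r$ cover the sphere.

Fix a smooth partition of unity $\{\chi_r\}$ on $R^m$, with bounded gradients, such that $S^{m-1}\cap\operatorname{supp}\chi_r\subseteq O_r$. For small $\varepsilon>0$ define

$$
W(z)=\max\{|x|-(1+\varepsilon)u,\ \ |y|-(1+\varepsilon)u,\ \ -\varepsilon^4u\}.
$$

For $u>0$ and $v\in V_r$ define

$$
T_{r,v}(z)=\chi_r(y/u)\langle v,x-y\rangle+\big(|y|-(1-\varepsilon)u\big)_++\varepsilon^2u,\qquad T=\min_{r,\ v\in V_r}T_{r,v}.
$$

Finally put

$$
f=\max\{W,\varepsilon^2T\}\quad\text{for }u>0,\qquad f=W\quad\text{for }u\le0 .
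$$

This function is positively homogeneous, so $f^+(0;\cdot)=f$.

**Lemma 4.2** (the objective). *For sufficiently small $\varepsilon$, the function $f$ is Lipschitz and has the following properties.*

(i) *There is $c_0\in(0,1]$ such that $f(z)<0$ implies $u>0$, $|y|<2u$ and $|y/u-\Pi(x/u)|\ge c_0$.*

(ii) *Every element of $\operatorname{co}_{m-1}\partial f$ of the form $(0,\eta,\tau)$ satisfies $\tau+|\eta|<0$.*

*Proof.* Some $\chi_r$ is at least $1/m^2$ at each point. Hence

$$
-|x-y|\le T(x,y,1)-(|y|-1+\varepsilon)_+-\varepsilon^2\le-c_2|x-y| .\tag{4.1}
$$

Call $(x,y,1)$ *active* if $\varepsilon^2T\ge W$ there. Comparing $\varepsilon^2T$ with the second and third terms of $W$ shows that active points satisfy

$$
|y|\le1+2\varepsilon,\qquad c_2|x-y|\le(|y|-1+\varepsilon)_++2\varepsilon^2\le4\varepsilon .\tag{4.2}
$$

So the active points form a compact set, and $f=W$ off the closed cone that they generate. Therefore $f$ is locally Lipschitz away from $0$. By homogeneity it is Lipschitz.

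If $f(z)<0$, then $u>0$, $|x|<(1+\varepsilon)u$, $|y|<(1+\varepsilon)u$ and $T(z)<0$. On the other hand, (4.1) gives $T(x,\Pi(x),1)\ge\varepsilon^2$ for $|x|\le1+\varepsilon$. Compactness now yields (i). We prove (ii) in three steps.

*Step 1: the subgradients of $f$.* Put

$$
Z=\{(x,e,1):|x|\le1+\varepsilon/2,\ |e|=1\},
$$

and let $\mathcal N$ be the convex cone of functionals that are strictly negative on $Z$. Since $W$ is sublinear and negative on $Z$, we have $\partial W\subseteq\mathcal N$.

The Fréchet subgradients of $f$ at $0$ are the linear minorants of $f$, and they also belong to $\mathcal N$. To see this, take $(x,e,1)\in Z$ and a unit vector $d\perp x$. For $|s|\le\sqrt\varepsilon$ we have $|x+sd|<1+\varepsilon$, so $W(x+sd,e,1)<0$. By (4.2), the values of $s$ for which this point is active lie in an interval of length $8\varepsilon/c_2<\sqrt\varepsilon$. Thus $(x,e,1)$ lies on a segment joining two points at which $f<0$.

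Let $\mathcal G$ be the compact set of subgradients of the functions $T_{r,v}$ at active points with $\chi_r(y)\ge c_2$. At each active point, the minimum defining $T$ is attained by a pair $(r,v)$ with $\chi_r(y)\ge c_2$. This follows from (4.1) if $x\ne y$, and it is immediate if $x=y$.

A Fréchet subgradient of $f$ at such a point is also one of $\max\{W,\varepsilon^2T_{r,v}\}$, which majorizes $f$ nearby and agrees with it at the point. At nonzero points off the active cone, $f$ coincides locally with $W$. Taking limits, we conclude that every element of $\partial f$ either is a linear minorant of $f$ or has the form

$$
\theta\varepsilon^2g+(1-\theta)\nu,\qquad\theta\in[0,1],\quad g\in\mathcal G,\quad\nu\in\partial W.\tag{4.3}
$$

*Step 2: an estimate on $\mathcal G$.* Let $g\in\mathcal G$ come from $T_{r,v}$ at $(x,y,1)$. Write $\hat y=y/|y|$, with $\hat y$ an arbitrary unit vector if $y=0$. There is $s\in[0,1]$, equal to $0$ if $|y|<1-\varepsilon$ and to $1$ if $|y|>1-\varepsilon$, such that for all $(x',e,1)\in Z$,

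$$
\langle g,(x',e,1)\rangle=\chi_r(y)\langle v,x'-e\rangle-\frac s2|e-\hat y|^2+\varepsilon s+\varepsilon^2+\langle v,x-y\rangle\langle\nabla\chi_r(y),e-y\rangle .
$$

If $|y|\le1-\varepsilon$, the last term is $O(\varepsilon^2)$ by (4.2). Otherwise $s=1$, and the last term is at most

$$
O(\varepsilon)\,(|e-\hat y|+2\varepsilon)\le\tfrac14|e-\hat y|^2+O(\varepsilon^2).
$$

Hence, with $M$ independent of $\varepsilon$,

$$
\langle g,(x',e,1)\rangle\le\chi_r(y)\langle v,x'-e\rangle-\frac s4|e-\hat y|^2+\varepsilon s+M\varepsilon^2 .\tag{4.4}
$$

*Step 3: conclusion.* Suppose that $(0,\eta,\tau)\in\operatorname{co}_{m-1}\partial f$ and $\tau+|\eta|\ge0$. Choose a unit vector $e$ with $\langle\eta,e\rangle=|\eta|$. Then $(0,\eta,\tau)$ is nonnegative at every point $(x',e,1)$, so it does not belong to $\mathcal N$.

By Step 1 we may discard the terms in $\mathcal N$ and normalize. This gives $g_1,\dots,g_{m-1}\in\mathcal G$ and convex weights $w_l$ such that

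$$
\sum_lw_l\langle g_l,(x',e,1)\rangle\ge0\qquad\text{whenever }|x'|\le1+\varepsilon/2 .
$$

Let $r_l,v_l,y_l,s_l$ be the data of $g_l$, and put

$$
\Lambda=\sum_lw_l\chi_{r_l}(y_l)\ge c_2,\qquad\bar v=\sum_lw_l\chi_{r_l}(y_l)v_l .
$$

Then $|\bar v|\ge c\Lambda$. Taking $x'=-(1+\varepsilon/2)\bar v/|\bar v|$ in (4.4) gives

$$
\big(|\bar v|+\langle\bar v,e\rangle\big)+\frac14\sum_lw_ls_l|e-\hat y_l|^2+\frac\varepsilon2|\bar v|\le\varepsilon\sum_lw_ls_l+M\varepsilon^2 .\tag{4.5}
$$

Suppose that this happens along a sequence $\varepsilon\downarrow0$. Pass to a subsequence along which $r_l$ and $v_l$ are constant and the other quantities converge. We keep the same notation for the limits.

The three terms on the left of (4.5) are nonnegative. Hence, in the limit,

$$
\bar v=-|\bar v|e,\qquad y_l=e\ \text{ whenever }w_ls_l>0,\qquad \tfrac12|\bar v|\le\sum_lw_ls_l .
$$

For the middle assertion we used that $s_l>0$ forces $1-\varepsilon\le|y_l|\le1+2\varepsilon$ before the limit.

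If $w_ls_l>0$, then $\chi_{r_l}(e)\ge c_2$, so $e\in O_{r_l}$. Apply the definition of $O_{r_l}$ to the convex combination $\bar v/\Lambda$. It gives $w_l\chi_{r_l}(e)/\Lambda<\kappa$, and thus $w_l<\kappa\Lambda/c_2$. Consequently,

$$
\frac{c\Lambda}2\le\frac{|\bar v|}2\le\sum_lw_ls_l\le\frac{(m-1)\kappa\Lambda}{c_2}=\frac{m-1}m\cdot\frac{c\Lambda}2 ,
$$

which is impossible. So (ii) holds for all sufficiently small $\varepsilon$. □

We now fix such an $\varepsilon$.

**Lemma 4.3** (the constraints). *There is a Lipschitz map $h:R^{2m+1}\to R^m$ with $h(0)=0$ such that $h(z)\ne0$ whenever $f(z)<0$, and*

$$
\langle\beta,h\rangle^+(0;z)=\langle\beta,y\rangle+|\beta|u_+\qquad\forall\beta,z.\tag{4.6}
$$

*Proof.* We take $h(z)=y$ for $u\le0$ and $h(z)=y-uG(z)$ for $u>0$, where $G$ has values in $B^m$. Put

$$
G_0(z)=\Pi(x/u),\qquad Y(z)=y/u.
$$

We need $G\ne Y$ on $\{f<0\}$. By Lemma 4.2(i), $|G_0-Y|\ge c_0$ on this set. We modify $G_0$ on a sequence of small balls.

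Choose a dense sequence $(z_n,\theta_n)$ in $(R^{2m}\times\{1\})\times S^{m-1}$, where $z_n=(x_n,y_n,1)$ and $\theta_n\ne y_n$. Put $a_n=G_0(z_n)$. Let $B_n$ be the closed ball with center $z_n$ and radius $2\rho$, where $\rho\le1/10$.

Call $n$ *critical* if $B_n$ meets $\{f<0\}$. For critical $n$, the maps $G_0$ and $Y$ are Lipschitz on $B_n$ with a constant $M_1$ independent of $n$ and $\rho$. Fix $\rho<c_0/(8M_1)$. Then $|a_n-y_n|\ge c_0/2$ for critical $n$.

We choose $11$-Lipschitz curves $\gamma_n:[0,1]\to B^m$ from $\theta_n$ to $a_n$ such that

$$
|\gamma_n(d)-y_n|\ge\frac{c_0}2\,d\qquad\text{for critical }n.\tag{4.7}
$$

For noncritical $n$ we use the segment. For critical $n$, write $y_n=|y_n|\hat y$ with $|\hat y|=1$, and proceed as follows.

- On $[0,1/2]$, follow a shortest spherical arc from $\theta_n$ to $-\hat y$ at constant speed. At time $d$ the angle with $\hat y$ is at least $2\pi d$. So the distance to the ray $R_+\hat y$ is at least $2d$.
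- On $[1/2,1]$, traverse the following path backwards at constant speed. Start at $a_n$, move straight away from $y_n$ to the unit sphere, and then follow a shortest arc to $-\hat y$. The distance to $y_n$ does not decrease along this path, so it is at least $c_0/2$.

For $z\in B_n$ put $d=|z-z_n|/\rho$ and

$$
G_n(z)=\begin{cases}\gamma_n(d),&0\le d\le1,\\ (2-d)a_n+(d-1)G_0(z),&1\le d\le2.\end{cases}
$$

These maps have values in $B^m$, are uniformly Lipschitz, and agree with $G_0$ on the boundary of $B_n$.

For critical $n$ we have $G_n\ne Y$ on $B_n$. At $d=0$ this holds because $\theta_n\ne y_n$. For $0<d\le1$, (4.7) gives $|G_n-Y|\ge(c_0/2-M_1\rho)d>0$. For $1\le d\le2$ we have $|G_n-Y|\ge c_0/2-4M_1\rho>0$.

Let $t_n=4^{-n}$. The balls $t_nB_n$ are disjoint and locally finite in $\{u>0\}$. Define $G(t_nz)=G_n(z)$ for $z\in B_n$, and $G=G_0$ elsewhere. Then $G\ne Y$ on $\{f<0\}$. The local Lipschitz constant of $G$ is $O(1/u)$ and $|G|\le1$, so $h$ is Lipschitz.

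The inequality "$\le$" in (4.6) follows from $|G|\le1$, and equality is clear when $u\le0$ or $\beta=0$. Otherwise we may assume $u=1$. Choose a subsequence with $(z_n,\theta_n)\to(z,-\beta/|\beta|)$. Since $h(t_nz_n)/t_n=y_n-\theta_n$ and $h$ is Lipschitz, we obtain

$$
\frac{\langle\beta,h(t_nz)\rangle}{t_n}\to\langle\beta,y\rangle+|\beta|.\qquad\square
$$

*Proof of Theorem 1.2.* Take $f$ and $h$ from Lemmas 4.2 and 4.3. Since $f\ge0$ wherever $h=0$, the origin is a global solution. By (4.6), no component of $h$ is Gâteaux differentiable at $0$, and

$$
\partial_Dh(0)(\beta)=\{(0,\beta,t|\beta|):0\le t\le1\}.
$$

This set is convex and does not contain $0$ when $\beta\ne0$. So (10) holds, and the inclusion in question is impossible when $\alpha_0=0$.

If it held with $\alpha_0>0$, we could normalize $\alpha_0=1$. Then $\operatorname{co}_{m-1}\partial_Df(0)=\operatorname{co}_{m-1}\partial f$ would contain an element

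$$
(0,\eta,\tau)=(0,-\beta,-t|\beta|),\qquad 0\le t\le1.
$$

This element satisfies $\tau+|\eta|=(1-t)|\beta|\ge0$, contrary to Lemma 4.2(ii). □
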